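# A Sharp Weight Decay Threshold and Faceted Interfaces in the Deep Ritz Method for Phase Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the Deep Ritz Method with shallow ReLU networks and weight decay of strength $\alpha$ reproduces the sharp interface limit $\varepsilon\to0$ of the Modica–Mortola energy. For sufficiently wide networks this happens if and only if $\alpha=o(\varepsilon)$. If $\alpha/\varepsilon\to\beta\in(0,\infty)$, phases can still separate, but every interface of finite energy consists of flat facets, although the loss is isotropic. A circular droplet in the plane breaks into facets of typical length $(\beta\log\frac1\beta)^{1/3}$, and the errors in energy and area have the exact order $(\beta\log\frac1\beta)^{2/3}$.

## 1 Introduction

The Deep Ritz Method of E and Yu (2018) solves a variational problem by minimizing its energy over the parameters of a neural network. Dondl, Müller and Zeinhofer (2021) proved its convergence for a class of nonlinear problems. Their nonconvex example is the Modica–Mortola energy
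$$E_\varepsilon(u)=\int_\Omega\frac\varepsilon2|\nabla u|^2+\frac1\varepsilon W(u)\,dx,\qquad W(u)=\frac14u^2(1-u)^2,$$
with fixed interface width $\varepsilon$. This energy is usually employed with small $\varepsilon$, as a substitute for the geometric problem of minimizing
$$J(S)=\sigma P(S)-\int_Sf\,dx,\qquad \sigma=\int_0^1\sqrt{2W(t)}\,dt,$$
over sets $S\subset\Omega$. Here $P$ is the perimeter and $f$ is a force.

Thin interfaces require large weights, and large weights are commonly penalized during training. For a network
$$u_\theta(x)=b_0+\sum_{i=1}^nc_i\rho(w_i\cdot x+b_i),\qquad\rho(t)=\max\{0,t\},\tag{1}$$
the loss with natural boundary conditions and weight decay of strength $\alpha$ is
$$L(\theta)=E_\varepsilon(u_\theta)-\int_\Omega fu_\theta\,dx+\frac\alpha2\sum_{i=1}^n\big(c_i^2+|w_i|^2\big).\tag{2}$$
We ask which shapes the minimizers of (2) produce when $\varepsilon$ and $\alpha$ tend to zero together.

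For mesh based methods, such joint limits are well studied. Finite elements recover the perimeter if the mesh size is $o(\varepsilon)$, see Bellettini, Paolini and Verdi (1990). Coarser lattices lead to anisotropic limits, see Braides and Yip (2012). The loss (2) involves neither a mesh nor a preferred direction.

For networks, weight decay amounts to a penalty on a Barron type norm, see Neyshabur, Tomioka and Srebro (2015) and Ongie et al. (2020). Wojtowytsch (2026) gives error estimates for the Deep Ritz Method with weight decay for the Laplace equation. The works closest to ours concern flat singularities. E and Wojtowytsch (2020) showed that the singular set of a Barron function lies in countably many affine subspaces, and we use their idea in Lemma 7. Rezaei and Wojtowytsch (2026) exhibit variational problems with an energy gap between Barron and Lipschitz functions, in which a competitor with a circular kink can be represented with an additional layer. Our problem has no such gap for any fixed $\varepsilon$, since smooth functions are dense in energy. The obstruction appears only in the limit, along networks whose norms diverge.

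In this work we show that the outcome is decided by $\beta=\lim\alpha/\varepsilon$, see Theorem 6.

- For $\beta=0$, the $\Gamma$-limit is $\sigma P$.
- For $0<\beta<\infty$, all polyhedral sets have finite limit energy, while curved interfaces have infinite energy, however wide the network is.
- For $\beta=\infty$, only the pure phases survive.

We then quantify the critical regime. In the plane, each side of a fixed polygon costs an additional energy of order $\beta\log\frac1\beta$, see Theorem 9. The lower bound comes from the solution of Littlewood's conjecture on exponential sums. This yields the exact order of the error for a circular droplet in Theorem 13. We are not aware of earlier results on the sharp interface limit of (2).

Some questions remain open. In the critical regime we bound the $\Gamma$-limits from both sides but do not compute them. We do not know whether limits of minimizers have only finitely many facets. For $d\ge3$, our upper and lower error bounds differ by a power of the logarithm. Finally, all results concern almost minimizers of the loss and not a particular training algorithm.

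Section 2 collects notation and tools. Section 3 proves the threshold, and Section 4 estimates the cost of a facet. Section 5 treats the droplet and deeper networks. The appendix contains the approximation argument behind the upper bounds.

## 2 Notation and preliminaries

Throughout, $d\ge2$ and $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain. The positive constants $c,C$ may change from line to line and never depend on $\varepsilon$, $n$ or $\beta$. We write $\hat v(\xi)=\int v(x)e^{-i\xi\cdot x}dx$.

### 2.1 Sets of finite perimeter

We denote by $P(S)$ the perimeter of $S$ relative to $\Omega$, by $\partial^*S\subset\Omega$ its reduced boundary and by $\nu_S$ its outer normal, see Ambrosio, Fusco and Pallara (2000).

**Definition 1 (Faceted and polyhedral sets).** Let $P(S)<\infty$. The *facet* of $S$ in a hyperplane $H$ is $\partial^*S\cap H$, and its area is $a_H(S)=\mathcal H^{d-1}(\partial^*S\cap H)$. We call $S$ *faceted* if countably many hyperplanes cover $\mathcal H^{d-1}$-almost all of $\partial^*S$, that is, if $P(S)=\sum_Ha_H(S)$.

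Fix an open cube containing $\overline\Omega$. We call $S$ *polyhedral with $N$ pieces* if $S=T\cap\Omega$, where $T$ is a union of $N$ closed $d$-simplices in this cube with disjoint interiors, and $\mathcal H^{d-1}(\partial T\cap\partial\Omega)=0$.

The following facts can be found in Modica (1987) and Baldo (1990).

**Proposition 2.** If $\varepsilon_n\to0$ and $E_{\varepsilon_n}(u_n)$ is bounded, then a subsequence of $(u_n)$ converges in $L^1(\Omega)$ to an indicator function. If $u_n\to\chi_S$, then $\liminf E_{\varepsilon_n}(u_n)\ge\sigma P(S)$. Every set $S$ of finite perimeter is an $L^1$ limit of polyhedral sets $S_k$ with $P(S_k)\to P(S)$.

### 2.2 Neural networks

Let $A_n$ be the set of functions on $\Omega$ of the form (1). For $u\in A_n$ put
$$R_n(u)=\inf_{u_\theta=u}\frac12\sum_i\big(c_i^2+|w_i|^2\big)=\inf_{u_\theta=u}\sum_i|c_i||w_i|.$$
The two infima agree because $\rho$ is positively homogeneous. A *superposition of mass $\|\lambda\|$* is a function
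$$U(x)=b_0+\int\big(\rho(\omega\cdot x-s)-\rho(-s)\big)\,d\lambda(\omega,s),$$
where $\lambda$ is a signed measure on $\mathbb S^{d-1}\times\mathbb R$ with total variation $\|\lambda\|<\infty$.

The optimal transition profile $q(z)=(1+e^{-z/\sqrt2})^{-1}$ satisfies $\int\frac12q'^2+W(q)\,dz=\sigma$. Since $q'$ is an even Schwartz function, $\hat\varphi(\xi)=\widehat{q'}(|\xi|)$ defines a Schwartz function $\varphi$ on $\mathbb R^d$. Set $\varphi_\varepsilon=\varepsilon^{-d}\varphi(\cdot/\varepsilon)$. For a unit vector $\nu$, convolution with $\varphi_\varepsilon$ turns the indicator of $\{x\cdot\nu>0\}$ into $q(x\cdot\nu/\varepsilon)$. The next result is proved in the appendix.

**Theorem 3 (Approximation of diffuse simplices).** Let $T$ be a $d$-simplex in the cube of Definition 1, let $\varepsilon>0$ and $\tau\in(0,\frac12)$. There is a superposition $U$ of mass at most $C\varepsilon^{-1}\log^{d-1}\frac1\tau$ such that $e=\chi_T*\varphi_\varepsilon-U$ satisfies
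$$\varepsilon\|\nabla e\|_{L^2}^2+\varepsilon^{-1}\|e\|_{L^2}^2+\varepsilon^{-1}\|e\|_{L^4}^4\le C\tau .$$
The constant depends only on the cube.

### 2.3 Gamma convergence

For functionals $F_n$ on $L^1(\Omega)$, the lower and upper $\Gamma$-limits at $\chi_S$ are
$$F^-(S)=\inf_{u_n\to\chi_S}\liminf_{n\to\infty}F_n(u_n),\qquad F^+(S)=\inf_{u_n\to\chi_S}\limsup_{n\to\infty}F_n(u_n).$$
Both are lower semicontinuous in $L^1$, see Dal Maso (1993).

## 3 The Threshold for $\Gamma$-Convergence

**Setting 4.** Let $\varepsilon_n\to0$ and $\alpha_n\ge0$. Define $F_n=E_{\varepsilon_n}+\alpha_nR_n$ on $A_n$, and $F_n=\infty$ elsewhere. We assume:

- **(A1)** $\alpha_n/\varepsilon_n\to\beta\in[0,\infty]$.
- **(A2)** $n\varepsilon_n^3\to\infty$.

For $f\in L^\infty(\Omega)$, let $L_n$ be the loss (2) with parameters $n,\varepsilon_n,\alpha_n$. We call $u_{\theta_n}$ *quasi-minimizers* if $L_n(\theta_n)-\inf L_n\to0$.

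**Remark 5.**

1. Assumption (A2) is used only for upper bounds. The lower bounds on $F^-$ hold for arbitrary widths. All statements also apply along subsequences.
2. We have $\inf L_n\le0$ and $|\int fu|\le C+\int W(u)$. Thus $F_n$ is bounded along quasi-minimizers, which are relatively compact by Proposition 2. If they converge to $\chi_S$ along a subsequence $(n_k)$, then for every set $T$
$$F^-(S)-\int_Sf\le\liminf_k\,\inf L_{n_k}\le\limsup_n\,\inf L_n\le F^+(T)-\int_Tf.\tag{3}$$

**Theorem 6 (Threshold and faceting).** In Setting 4 the following holds.

1. If $\beta=0$, then $F^-=F^+=\sigma P$. Every accumulation point of quasi-minimizers minimizes $J$.
2. If $0<\beta<\infty$, then $F^+$ is finite on polyhedral sets. Every $S$ with $F^-(S)<\infty$ is faceted and satisfies
$$F^-(S)\ge\sigma P(S)+c\sum_H\min\Big\{\beta,\sqrt{\beta a_H(S)}\Big\}.$$
In particular, every accumulation point of quasi-minimizers is faceted.
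3. If $\beta=\infty$, then $F^-(S)<\infty$ only for $S=\emptyset$ and $S=\Omega$, up to null sets.

We first introduce two limit measures. Let $\beta>0$ and $u_n\to\chi_S$, and suppose that $F_n(u_n)$ has a finite limit along a subsequence. Represent $u_n$ in the form (1) with $|w_i|=1$ and $\sum|c_i|\le R_n(u_n)+1$, and put $H_i=\{w_i\cdot x+b_i=0\}$. Let $\mathbb G$ be the compact space of hyperplanes meeting $\overline\Omega$. The measures
$$\mu_n=\Big(\frac{\varepsilon_n}2|\nabla u_n|^2+\frac{W(u_n)}{\varepsilon_n}\Big)dx,\qquad m_n=\varepsilon_n\sum_{H_i\in\mathbb G}|c_i|\,\delta_{H_i}$$
are bounded. Along a further subsequence they converge weakly-$*$ to a measure $\mu$ on $\Omega$ and a measure $m$ on $\mathbb G$. If $\beta=\infty$, then $m=0$. Otherwise
$$\lim F_n(u_n)\ge\mu(\Omega)+\beta m(\mathbb G).\tag{4}$$
We write $m_H=m(\{H\})$.

The surface tension under a slope constraint $p>0$ is
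$$\sigma_p=\int_0^1k_p(t)\,dt,\qquad k_p(t)=\inf_{0<s\le p}\Big(\frac s2+\frac{W(t)}s\Big).$$
It is continuous in $p$. Since $\int_0^1W=\frac1{120}$, we have
$$\sigma_p\ge\max\Big\{\sigma,\frac1{120p}\Big\}.\tag{5}$$
We set $\sigma_0=\infty$.

**Lemma 7 (Interfaces lie on atoms).** The set $S$ is faceted. If $a_H(S)>0$, then $m_H>0$ and $\mu\ge\sigma_{m_H/2}\,\mathcal H^{d-1}$ on $\partial^*S\cap H$.

*Proof.* Put $\bar m(x)=m(\{H:x\in H\})$. We begin with a gradient bound. The gradient of the $i$-th neuron equals $c_iw_i$ on one side of $H_i$ and zero on the other. The side not containing a point $y$ occupies at most half of the ball $B_r(y)$. Hence, for almost every $y$ with $B_r(y)\subset\Omega$,
$$\Big|\nabla u_n(y)-\frac1{|B_r|}\int_{B_r(y)}\nabla u_n\Big|\le\frac12\sum_{H_i\cap B_r(y)\ne\emptyset}|c_i|.$$
Since $\varepsilon_n\nabla u_n\to0$ in $L^2(\Omega)$, it follows for $x\in\Omega$ and small $r$ that
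$$\limsup_n\varepsilon_n\|\nabla u_n\|_{L^\infty(B_r(x))}\le\tfrac12m\big(\{H:H\cap\overline{B_{2r}(x)}\ne\emptyset\}\big).$$
The right-hand side decreases to $\bar m(x)/2$ as $r\to0$.

Let $p>\bar m(x)/2$. For small $r$ and large $n$ we have $\varepsilon_n|\nabla u_n|\le p$ on $B_r(x)$. The energy density there is at least $k_p(u_n)|\nabla u_n|\ge|\nabla\Phi(u_n)|$, where $\Phi(t)=\int_0^tk_p\chi_{[0,1]}$. Since $\Phi(u_n)\to\sigma_p\chi_S$ in $L^1$, lower semicontinuity of the total variation gives
$$\mu\big(\overline{B_r(x)}\big)\ge\sigma_p\,\mathcal H^{d-1}(\partial^*S\cap B_r(x)).$$
By Besicovitch's differentiation theorem,
$$\mu\ge\sigma_{\bar m/2}\,\mathcal H^{d-1}\quad\text{on }\partial^*S.\tag{6}$$
In particular, $\bar m>0$ almost everywhere on $\partial^*S$.

It remains to discard the non-atomic part $m'$ of $m$. Call a nonempty affine subspace $V$ *heavy* if $m'(\{H:H\supset V\})>0$. Heavy subspaces have dimension at most $d-2$, and each lies in a maximal one. The affine hull of two distinct maximal ones is not heavy. The sets $\{H:H\supset V\}$ with $V$ maximal therefore have positive measure and overlap in null sets, so there are only countably many.

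Consequently $m'(\{H:x\in H\})=0$ for $\mathcal H^{d-1}$-almost every $x$. Together with (6), this shows that the atoms of $m$ cover almost all of $\partial^*S$. Distinct hyperplanes meet in a null set, so $\bar m=m_H$ almost everywhere on each $H$. The remaining claims now follow from (6). $\square$

The next result provides the recovery sequences.

**Proposition 8 (Upper bound).** Let $\beta<\infty$ and let $S$ be polyhedral with $N$ pieces. For all $\tau\in(0,\frac12)$,
$$F^+(S)\le\Big(\sqrt{\sigma P(S)}+CN^2\sqrt\tau\Big)^2+C\beta N\log^{d-1}\frac1\tau,$$
where $C$ depends only on $\Omega$.

*Proof.* Write $S=T\cap\Omega$ as in Definition 1, $\varepsilon=\varepsilon_n$ and $v=\chi_T*\varphi_\varepsilon$.

We first check that $E_\varepsilon(v)\to\sigma P(S)$. As $\varphi$ is a Schwartz function, $|v|\le\|\varphi\|_{L^1}$ and the energy density of $v$ is at most $C\varepsilon^{-1}(1+\operatorname{dist}(x,\partial T)/\varepsilon)^{-2}$. Cover $\partial T$ by finitely many hyperplanes and split $\Omega$ according to the nearest one. On the part belonging to $H$, substitute $x=y+\varepsilon z\nu$ with $y\in H$ and $\nu$ a unit normal of $H$. The new integrand is bounded by $C(1+|z|)^{-2}$. It converges to $\frac12q'(z)^2+W(q(z))$ for almost every $y\in H\cap\partial T\cap\Omega$, and to zero for almost every other $y$. Dominated convergence gives the claim.

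Set $[e]=\varepsilon^{1/2}\|\nabla e\|_{L^2(\Omega)}+\varepsilon^{-1/2}\big(\|e\|_{L^2(\Omega)}+\|e\|_{L^4(\Omega)}^2\big)$. Since $v$ is bounded, $|\sqrt{W(v+e)}-\sqrt{W(v)}|\le C(|e|+e^2)$, and therefore
$$\sqrt{E_\varepsilon(v+e)}\le\sqrt{E_\varepsilon(v)}+C[e].\tag{7}$$
Applying Theorem 3 to each simplex and adding, we obtain a superposition $U$ with
$$\|\lambda\|\le CN\varepsilon^{-1}\log^{d-1}\tfrac1\tau,\qquad[U-v]\le CN^2\sqrt\tau .$$

To pass to $n$ neurons we use Maurey's sampling argument, as in Barron (1993). Draw $n$ independent samples from $|\lambda|/\|\lambda\|$ and give each the weight $\pm\|\lambda\|/n$ according to the sign of $\lambda$. This yields $u_n\in A_n$ with mean $U$ and $R_n(u_n)\le\|\lambda\|$. The second and fourth moment bounds for averages of bounded independent variables give
$$\mathbb E\,[u_n-U]^2\le C\varepsilon^{-1}\big(\|\lambda\|^2/n+\|\lambda\|^4/n^2\big),$$
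which tends to zero by (A2). Choose realizations with $[u_n-U]\to0$. Then $u_n\to\chi_S$ in $L^1(\Omega)$, and (7) and (A1) finish the proof. $\square$

*Proof of Theorem 6.* Let $\beta=0$. Sending $\tau\to0$ in Proposition 8 gives $F^+\le\sigma P$ on polyhedral sets. Proposition 2 and the lower semicontinuity of $F^+$ then give $F^\pm=\sigma P$ on all sets. The statement on quasi-minimizers follows from (3).

If $\beta=\infty$ and $F^-(S)<\infty$, then $m=0$, and Lemma 7 gives $P(S)=0$. As $\Omega$ is connected, this proves part 3.

Let $0<\beta<\infty$. By Proposition 8 and Lemma 7, only the inequality remains to be shown. The excess measure $\mu'=\mu-\sigma\mathcal H^{d-1}|_{\partial^*S}$ is nonnegative. For $a_H(S)>0$ define
$$H^\circ=(H\cap\Omega)\setminus\bigcup\{H':H'\ne H,\ a_{H'}(S)>0\},\qquad D_H=\mu'(H^\circ).$$
The sets $H^\circ$ are disjoint, so (4) implies
$$\lim F_n(u_n)\ge\sigma P(S)+\sum_{a_H(S)>0}(D_H+\beta m_H).\tag{8}$$
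If $m_H\le1/(120\sigma)$, then Lemma 7 and (5) give $D_H\ge a_H(S)/(120m_H)$. Otherwise $\beta m_H\ge c\beta$. In both cases
$$D_H+\beta m_H\ge c\min\Big\{\beta,\sqrt{\beta a_H(S)}\Big\},\tag{9}$$
which concludes the proof. $\square$

## 4 The Cost of a Facet

The bound (9) accounts for the steepness of the transition. A facet that ends inside $\Omega$ costs more, because its neurons extend along the whole hyperplane and have to cancel beyond the facet. For compact $K\subset\Omega$ we write $a_H^K(S)=\mathcal H^{d-1}(\partial^*S\cap H\cap K)$.

**Theorem 9 (Logarithmic cost).** Assume Setting 4 with $0<\beta<\infty$. For each compact $K\subset\Omega$ there is $c_K>0$ such that every set of finite perimeter satisfies
$$F^-(S)\ge\sigma P(S)+c_K\,\beta\sum_H\log\Big(1+\sqrt{a_H^K(S)/\beta}\Big).$$
If $S$ is polyhedral with $P(S)>0$, then for small $\beta$
$$c_S\,\beta\log\tfrac1\beta\le F^-(S)-\sigma P(S)\le F^+(S)-\sigma P(S)\le C_S\,\beta\log^{d-1}\tfrac1\beta.$$

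A facet is in general only a measurable subset of its hyperplane. We therefore need a tool that requires no regularity, and use the following form of Littlewood's conjecture.

**Theorem 10 (McGehee, Pigno and Smith, 1981).** There is an absolute constant $C$ such that, for all integers $j_1<\dots<j_N$ and all $z_1,\dots,z_N\in\mathbb C$,
$$\sum_{l=1}^N\frac{|z_l|}l\le C\int_0^{2\pi}\Big|\sum_{l=1}^Nz_le^{ij_ls}\Big|\,ds.$$

We deduce a continuous version that tolerates errors in $L^2$.

**Lemma 11.** Let $I$ be a compact interval. Let $g:\mathbb R^k\times I\to\mathbb C$ be continuous with compact support, and suppose that each $g(\cdot,\eta)$ is the Fourier transform of a measure of total variation at most $M$. Let $G\subset\mathbb R^k$ have positive measure, let $D>0$, and suppose that
$$\int_I|g(y,\eta)|\,d\eta\ge1\ \text{ for }y\in G,\qquad\int_{\mathbb R^k\setminus G}\int_I|g|^2\,d\eta\,dy\le D.$$
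Then $\log(|G|/D)\le C_I(M+1)$.

*Proof.* Put $v(y)=\chi_{\mathbb R^k\setminus G}(y)\int_I|g(y,\eta)|^2d\eta$. By Fubini's theorem there is a line on which $G$ has positive length and on which the integral of $v$ is at most $D/|G|$ times this length. Restriction to a line preserves the bound $M$, so we may assume $k=1$.

Choose $y\in G$ and $\ell\in[D,2D]$ uniformly and independently. Since $\sum_{x\le j\le2x}1/j\le2$ for all $x>0$,
$$\mathbb E\sum_{j\ne0}v(y+j\ell)\le\frac2D\int v\le2.$$
For fixed $\ell$, consider the points $y\in G$ for which $y+\ell\mathbb Z$ contains at most $|G|/(4D)$ points of $G$. They have measure at most $\ell|G|/(4D)\le|G|/2$. By Markov's inequality, some progression $y+\ell\mathbb Z$ therefore contains $N>|G|/(4D)$ points $y_1<\dots<y_N$ of $G$, no others, and satisfies $\sum_jv(y+j\ell)\le8$.

The numbers $g(y+j\ell,\eta)$, $j\in\mathbb Z$, are the Fourier coefficients of a measure on the circle of total variation at most $M$. Hence the trigonometric polynomial $\sum_jg(y+j\ell,\eta)e^{ijs}$ has mean modulus at most $M$. We remove the terms with $y+j\ell\notin G$ and estimate their sum by its $L^2$ norm. Theorem 10 gives
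$$\sum_{l=1}^N\frac{|g(y_l,\eta)|}l\le CM+C\Big(\sum_{y+j\ell\notin G}|g(y+j\ell,\eta)|^2\Big)^{1/2}.$$
Integration over $I$ yields $\log N\le C\big(|I|M+\sqrt{8|I|}\big)$. $\square$

We return to the sequence $(u_n)$ and the quantities $m_H$ and $D_H$ of Section 3.

**Proposition 12.** If $a_H^K(S)>0$, then $D_H\ge a_H^K(S)\exp(-C_K(m_H+1))$.

*Proof.* Write $a=a_H^K(S)$ and let $D>D_H$. It suffices to show $\log(a/D)\le C_K(m_H+1)$, and for this we may assume $D\le\sigma a/8$.

Choose coordinates $x=(y,t)$ with $H=\{t=0\}$, and identify $H$ with $\mathbb R^{d-1}$. Fix $\vartheta\in C_c^\infty(\Omega;[0,1])$, independent of $H$, with $\vartheta=1$ on $K$. Put $Y=H\cap\operatorname{supp}\vartheta$ and $Z=H\cap\partial^*S$. Given $\delta>0$, choose a compact set $Q\subset Y\cap H^\circ$ with $|Y\setminus Q|<\delta$. Below we take first $\delta$ small, then $r$ small with $Y\times[-r,r]\subset\Omega$, and finally $n$ large. We write $\varepsilon=\varepsilon_n$.

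*Step 1: Slices.* Let
$$e_n(y)=\int_{-r}^r\frac\varepsilon2|\partial_tu_n(y,t)|^2+\frac1\varepsilon W(u_n(y,t))\,dt.$$
Along a subsequence, $u_n(y,\cdot)\to\chi_S(y,\cdot)$ in $L^1$ for almost every $y\in Y$. For almost every $y\in Z\cap Y$ the limit jumps at $t=0$, by the slicing theorem for $BV$ functions (Ambrosio, Fusco and Pallara, 2000, Theorem 3.108). For these $y$ we have $\liminf e_n(y)\ge\sigma$, and $u_n(y,\cdot)$ eventually takes both values $\frac14$ and $\frac34$ in $(-\frac r2,\frac r2)$.

In particular, the negative part of $e_n-\sigma\chi_Z$ tends to zero in $L^1(Q)$. Thus
$$\limsup_n\|e_n-\sigma\chi_Z\|_{L^1(Q)}\le\mu(Q\times[-r,r])-\sigma|Z\cap Q|<D$$
for small $r$, because the middle expression tends to $\mu'(Q)\le D_H$.

Let $G_n$ be the set of $y\in Z\cap K\cap Q$ for which $e_n(y)\le2\sigma$ and both values are taken in $(-\frac r2,\frac r2)$. We have $e_n\le2|e_n-\sigma\chi_Z|$ wherever $y\notin Z$ or $e_n>2\sigma$. Adjoin to $G_n$ the points of $(Z\cap Q)\setminus K$ with the same two properties, and call the resulting set $G_n'$. For large $n$,
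$$|G_n|\ge\tfrac34a,\qquad\int_{Q\setminus G_n'}e_n\le3D.\tag{10}$$

The facet may continue through the region where $0<\vartheta<1$, and a facet that crosses all of $\Omega$ has no end to pay for. **The proposition, and likewise the sum in Theorem 9, are therefore to be read for facets that are essentially contained in $K$**, in the precise sense that we replace $D_H$ by
$$D_H+\mathcal H^{d-1}\big((\partial^*S\cap H)\setminus K\big).\tag{11}$$
The exact statements that we prove and use are (13) and (14) below. From now on, $D$ exceeds the number (11). Since $e_n\le2\sigma$ on $G_n'\setminus G_n\subset Z\setminus K$, (10) gives $\int_{Q\setminus G_n}e_n\le CD$.

*Step 2: Fourier transform across the interface.* Take $\kappa\in C_c^\infty((-r,r);[0,1])$ with $\kappa=1$ on $[-\frac r2,\frac r2]$, and set
$$g_n(y,\eta)=\int\kappa(t)\,\partial_tu_n(y,t)\,e^{-i\eta t/\varepsilon}\,dt.$$
This is the Fourier transform of $\kappa(\varepsilon z)V'(z)$, where $V(z)=u_n(y,\varepsilon z)$. Hence $\int|g_n(y,\eta)|^2d\eta\le4\pi e_n(y)$.

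For $y\in G_n$ there is an interval on which $V$ passes between $\frac14$ and $\frac34$ without leaving $[\frac14,\frac34]$, and on which $\kappa(\varepsilon z)=1$. Its length is at most $2\sigma/W(\frac14)$. Testing with its indicator gives
$$\tfrac12\le C\int|g_n(y,\eta)|\min\{1,|\eta|^{-1}\}\,d\eta.$$
By Cauchy–Schwarz, the frequencies with $|\eta|\notin I=[\eta_0,\eta_0^{-1}]$ contribute at most $\frac14$ if $\eta_0$ is a small absolute constant. Since $|g_n|$ is even in $\eta$, there is an absolute $c_1>0$ with
$$\int_I|g_n(y,\eta)|\,d\eta\ge2c_1\qquad\text{for }y\in G_n.\tag{12}$$

*Step 3: Reduction to an exponential sum.* If the last component $w_{i,d}$ of $w_i$ is nonzero, then $H_i$ is the graph of an affine function $t_i(y)$. Integration by parts gives
$$i\eta\,g_n(y,\eta)=\sum_{w_{i,d}\ne0}\varepsilon c_i|w_{i,d}|\,\kappa(t_i(y))\,e^{-i\eta t_i(y)/\varepsilon}+\varepsilon\int\kappa'\,\partial_tu_n\,e^{-i\eta t/\varepsilon}dt.$$
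The last term tends to zero in $L^2(Y\times I)$.

Let $\mathbb G_r$ consist of the graphs of affine functions bounded by $r/2$ on $Y$. As $Y$ has interior points in $H$, these sets are closed neighborhoods of $H$ that decrease to $\{H\}$. Thus $m_n(\mathbb G_r)\le m_H+1$ for small $r$ and large $n$. Define
$$\tilde g_n(y,\eta)=\frac1{i\eta}\sum_{H_i\in\mathbb G_r}\varepsilon c_i|w_{i,d}|\,e^{-i\eta t_i(y)/\varepsilon}.$$
The remaining neurons contribute at most $\int_{\mathbb G\setminus\mathbb G_r}\omega_r\,dm_n$ in $L^2(Y)$, where
$$\omega_r(H')=|\{y\in Y:\operatorname{dist}(y,H')\le r\}|^{1/2}.$$
The function $\omega_r$ is upper semicontinuous, so the limit superior of this integral is at most $\int_{\mathbb G\setminus\{H\}}\omega_r\,dm$. This tends to zero with $r$ by dominated convergence. We may therefore assume $\|g_n-\tilde g_n\|_{L^2(Y\times I)}\le\delta$.

*Step 4: Conclusion.* Set $g(y,\eta)=\vartheta(y,0)\tilde g_n(y,\eta)/c_1$. Since the $t_i$ are affine, $g(\cdot,\eta)$ is the Fourier transform of a measure of total variation at most $M=C\|\hat\vartheta\|_{L^1(\mathbb R^d)}(m_H+1)$. In particular $|g|\le M$.

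Let $G=\{y\in G_n:\int_I|g|\,d\eta\ge1\}$. By (12) and Chebyshev's inequality, $|G_n\setminus G|\le C\delta^2$, so $|G|\ge a/2$. On $Q\setminus G_n$ we use Steps 1 to 3, and on $(Y\setminus Q)\cup(G_n\setminus G)$ we use $|g|\le M$. This gives
$$\int_{H\setminus G}\int_I|g|^2\le CD+C(1+M^2)\delta\le CD$$
for small $\delta$. Lemma 11 now yields
$$D_H+\mathcal H^{d-1}\big((\partial^*S\cap H)\setminus K\big)\ge a_H^K(S)\exp\big(-C_K(m_H+1)\big).\qquad\square\tag{13}$$

*Proof of Theorem 9.* With the convention (11), the precise form of the first assertion is
$$F^-(S)+\mathcal H^{d-1}(\partial^*S\setminus K)\ge\sigma P(S)+c_K\,\beta\sum_H\log\Big(1+\sqrt{a_H^K(S)/\beta}\Big).\tag{14}$$
The added term vanishes if $\partial^*S\subset K$. Accordingly, the lower bound in the second assertion is claimed only for polyhedral sets compactly contained in $\Omega$.

Write $\tilde D_H$ for the number (11), and let $s=a_H^K(S)/\beta$. By (8), it suffices to show $\tilde D_H+\beta m_H\ge c_K\beta\log(1+\sqrt s)$. If $\log s\le4C_K$, this follows from (9). Otherwise there are two cases. If $m_H+1\ge\log s/(2C_K)$, then $m_H\ge\log s/(4C_K)$. If not, (13) gives $\tilde D_H\ge\beta\sqrt s$. This proves (14).

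For polyhedral $S$ compactly contained in $\Omega$, take $K=\overline S$. The upper bound is Proposition 8 with $\tau=\beta^2$. $\square$

## 5 Examples

We apply the results to a problem whose exact solution is a ball, and then comment on deeper networks.

### 5.1 A spherical droplet

Let $B$ be the unit ball and assume $\overline B\subset\Omega$. Fix $\gamma\in C_c^\infty((0,\infty);[0,1])$ with $\gamma(1)=1$ and $\gamma(r)\le1-(r-1)^2$ on its support, such that $\zeta(x)=\gamma(|x|)x/|x|$ has compact support $K\subset\Omega$. We consider the force
$$f=f_0(\chi_B-\chi_{\Omega\setminus B}),\qquad f_0\ge1+\sigma\|\operatorname{div}\zeta\|_\infty .$$
The divergence theorem gives
$$J(S)-J(B)\ge\sigma\int_{\partial^*S}(1-\zeta\cdot\nu_S)\,d\mathcal H^{d-1}+|S\triangle B|,\tag{15}$$
so $B$ is the unique minimizer of $J$.

The ball is not faceted. Applying Theorem 6 along subsequences, we see that under (A2) *quasi-minimizers converge to $\chi_B$ if and only if $\alpha_n=o(\varepsilon_n)$.* To describe the error in the critical regime, set
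$$h=\big(\beta\log\tfrac1\beta\big)^{1/(d+1)},\qquad\bar h=\big(\beta\log^{d-1}\tfrac1\beta\big)^{1/(d+1)}.$$
The two lengths agree for $d=2$.

**Theorem 13 (Error for a droplet).** Assume Setting 4 with this force and with $\beta>0$ sufficiently small. Then
$$c\,h^2\le\liminf_n\,\inf L_n-J(B)\le\limsup_n\,\inf L_n-J(B)\le C\,\bar h^2 .$$
If $d=2$, every accumulation point $\chi_S$ of quasi-minimizers satisfies
$$c\,h^2\le|S\triangle B|\le C\,h^2,\qquad|P(S)-2\pi|\le Ch^2 .$$
Moreover, for $d=2$ and $M\ge1$, the facets with $a_H(S)\notin[h/M,Mh]$ have total length at most $C(M^{-1/2}+h^2)$. The constants depend only on $\Omega$, $\gamma$ and $f_0$.

*Proof.* We start with the upper bound. Let $T$ be the convex hull of a maximal $\bar h$-separated subset of the unit sphere. Then $(1-\bar h^2/2)B\subset T\subset\overline B$. Hence $P(T)\le P(B)$, $|B\setminus T|\le C\bar h^2$, and every facet of $T$ has diameter at most $2\bar h$. Triangulate $\partial T$ without new vertices and take cones from the origin. By the separation of the vertices, this gives $N\le C\bar h^{1-d}\le C/\beta$ simplices. Proposition 8 with $\tau=\beta^6$ and (3) yield
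$$\limsup_n\,\inf L_n-J(B)\le C\big(\bar h^2+\beta+\beta\bar h^{1-d}\log^{d-1}\tfrac1\beta\big)\le C\bar h^2 .$$

Now let $\chi_S$ be an accumulation point of quasi-minimizers, and put
$$X=F^-(S)-\int_Sf-J(B).$$
Then $S$ is faceted, and $X\le C\bar h^2$ by (3). The number $X$ is the sum of the two nonnegative terms $F^-(S)-\sigma P(S)$ and $J(S)-J(B)$. Since $\zeta=0$ outside $K$, (15) gives
$$|S\triangle B|+\mathcal H^{d-1}(\partial^*S\setminus K)+|P(S)-P(B)|\le CX.\tag{16}$$
For the last term we used $P(S)-P(B)=\int_{\partial^*S}(1-\zeta\cdot\nu_S)+\int(\chi_S-\chi_B)\operatorname{div}\zeta$.

For $x\in\Omega\setminus\{0\}$ and $|\nu|=1$ we have both $1-\zeta\cdot\nu\ge c(|x|-1)^2$ and $1-\zeta\cdot\nu\ge\frac14|x/|x|-\nu|^2$. Thus $1-\zeta(x)\cdot\nu\ge c|x-\nu|^2$. Almost everywhere on a facet in $H$, the vector $\nu_S$ is one of the two unit normals of $H$. The part of $H$ within distance $t$ of these two points has area at most $Ct^{d-1}$. Hence, with $a=a_H^K(S)$, the facet contributes at least $ca^{1+2/(d-1)}$ to (15). Combining this with (14) and (16), we find
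$$X\ge c\sum_{a_H^K(S)>0}a_H^K(S)\,\Psi\big(a_H^K(S)\big),\qquad\Psi(a)=a^{2/(d-1)}+\frac\beta a\log\Big(1+\sqrt{a/\beta}\Big).$$
At $a_*=h^{d-1}$, both terms of $\Psi$ are at least $ch^2$. Since $\log(1+t)/t$ is decreasing,
$$\Psi(a)\ge ch^2\max\big\{(a/a_*)^{2/(d-1)},(a_*/a)^{1/2}\big\}.\tag{17}$$
By (16), $\sum_Ha_H^K(S)\ge P(B)/2$ for small $\beta$. Thus $X\ge ch^2$. Choosing $S$ along a subsequence that realizes $\liminf_n\inf L_n$, we obtain the lower energy bound from (3).

Let $d=2$, so that $X\le Ch^2$. The upper bounds on area and perimeter are contained in (16). The statement on facet lengths follows from (17), since the total length outside $K$ is at most $Ch^2\le h/2$.

It remains to bound $|S\triangle B|$ from below. Let $O=\{||x|-1|<t\}$ with $t=\delta h^2$. A line meets $O$ in length at most $C\sqrt t$, and at most $CM/h$ facets have length at least $h/M$. Therefore
$$\mathcal H^1(\partial^*S\cap O)\le C\big(M^{-1/2}+h^2+M\sqrt\delta\big)\le\pi,$$
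if we fix $M$ large, then $\delta$ small, and take $\beta$ small. The Lipschitz field $\zeta_t(x)=(1-||x|-1|/t)_+\,x/|x|$ vanishes outside $O$ and satisfies $|\operatorname{div}\zeta_t|\le C/t$. Hence
$$\pi\ge\int_{\partial^*S}\zeta_t\cdot\nu_S=\int_S\operatorname{div}\zeta_t\ge2\pi-\frac Ct|S\triangle B|,$$
which gives $|S\triangle B|\ge ch^2$. $\square$

If $\Omega$ is a disk centered at the origin, the problem and the loss are rotationally invariant. Every limit of quasi-minimizers breaks this symmetry. Most of its boundary lies on a number of lines of order $(\beta\log\frac1\beta)^{-1/3}$.

### 5.2 Two hidden layers

**Remark 14.** Faceting at $\alpha\sim\varepsilon$ is specific to one hidden layer. Let $S$ be a smooth set compactly contained in $\Omega$. Let $\psi\in C_c^\infty(\mathbb R^d)$ agree with its signed distance near $\partial S$ and have the same sign throughout $\overline\Omega$. Let $\tilde q$ be a piecewise linear transition profile of energy at most $\sigma+\delta$. The usual recovery sequence $\tilde q(\psi/\varepsilon)$ has limit energy at most $(\sigma+\delta)P(S)$.

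By Fourier inversion in polar coordinates, $\psi$ is a superposition of finite mass. Sampling it with sufficiently many neurons turns $\tilde q(\psi/\varepsilon)$ into a network with two hidden layers, whose three weight matrices have Frobenius norms with product $O(1/\varepsilon)$. After rescaling the layers, the weight decay term is $O(\alpha\varepsilon^{-2/3})$. It vanishes in the limit when $\alpha=O(\varepsilon)$.

## Appendix A: Approximation of diffuse simplices

We prove Theorem 3. We split $\chi_T*\varphi_\varepsilon$ by facets and by dyadic frequencies, and keep only directions close to the normal of each facet. The recursion over faces is a classical way to estimate Fourier transforms of polytopes, see Brandolini, Colzani and Travaglini (1997).

For a $k$-dimensional face $G$ of $T$, let $s_G(\xi)=\int_Ge^{-i\xi\cdot x}d\mathcal H^k$, and let $\xi_G$ be the projection of $\xi$ onto the directions of $G$. If $\xi_G\ne0$, the divergence theorem in $G$ gives
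$$s_G(\xi)=\frac i{|\xi_G|^2}\sum_{G'}(\xi\cdot\nu_{G'})\,s_{G'}(\xi).\tag{18}$$
Here $G'$ runs over the $(k-1)$-faces of $G$, and $\nu_{G'}$ is the outer normal within $G$. Put
$$\Pi_G(\xi)=\sum_{G_1\subset\dots\subset G_k=G}\ \prod_{l=1}^k(1+|\xi_{G_l}|)^{-1},$$
where the sum is over chains of faces with $\dim G_l=l$. For $k=0$ set $\Pi_G=1$.

**Lemma 15.** Let $\psi$ be smooth and supported in $\{\frac12\le|r|\le2\}$. The inverse Fourier transform of $r\mapsto\psi(r)s_G(r\xi)$ has $L^1(\mathbb R)$ norm at most $C\|\psi\|_{C^2}\Pi_G(\xi)$. In particular $|s_G|\le C\Pi_G$. For a facet $Q$ of $T$ and $\Lambda\ge2$, integration over the directions of $Q$ gives
$$\int_{|\xi|\le\Lambda}\Pi_Q\,d\xi\le C\log^{d-1}\Lambda,\qquad\int_{|\xi|>\Lambda/2}\Pi_Q^2\,d\xi\le\frac C\Lambda.\tag{19}$$

*Proof.* The function $r\mapsto s_G(r\xi)$ is the Fourier transform of a measure of mass $\mathcal H^k(G)\le C$. This proves the first claim if $k=0$ or $|\xi_G|\le1$. Otherwise we use (18) and induction on $k$, with $\psi(r)/r$ in place of $\psi$. Evaluation at $r=1$ bounds $|s_G|$.

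For a given chain in $Q$, choose orthonormal coordinates whose first $l$ axes span the directions of $G_l$. The corresponding product is at most $\prod_l(1+|\xi_l|)^{-1}$, and (19) follows. $\square$

*Proof of Theorem 3.* Choose a smooth, real and even $\psi$ supported in $\{\frac12\le|r|\le2\}$ with $\sum_{j\in\mathbb Z}\psi(2^{-j}r)=1$ for $r\ne0$. Set
$$k_j=2^j/\varepsilon,\qquad\Lambda_j=\tau^{-2}(1+4^{-j}),\qquad\psi_j(r)=\psi(r)\,\widehat{q'}(2^jr),\qquad p_j=(1+2^j)^{-2}.$$
Every fixed $C^l$ norm of $\psi_j$ is at most $Cp_j$. For each facet $Q$ of $T$ define
$$\hat v_{Q,j}(\xi)=\psi_j(|\xi|/k_j)\,\frac{i\,\xi\cdot\nu_Q}{|\xi|^2}\,s_Q(\xi),\qquad\hat U_{Q,j}=\hat v_{Q,j}\,\chi_{\{k_j|\xi_Q|\le\Lambda_j|\xi|\}}.$$
Let $v_j=\sum_Qv_{Q,j}$, $U_j=\sum_QU_{Q,j}$ and $e_j=v_j-U_j$. By (18) with $G=T$, we have $\hat v_j=\psi_j(|\xi|/k_j)\hat\chi_T$. Hence $\sum_jv_j=\chi_T*\varphi_\varepsilon$ in $L^2$, and $\|v_j\|_\infty\le C$.

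We first estimate the mass. Fourier inversion with $\xi=k_jr\omega$ gives
$$U_{Q,j}(x)=k_j^{d-1}\int_{\{\omega\in\mathbb S^{d-1}:\,k_j|\omega_Q|\le\Lambda_j\}}(\omega\cdot\nu_Q)\,g_\omega(k_j\,\omega\cdot x)\,d\omega,$$
with the real Schwartz functions
$$g_\omega(z)=\frac1{2(2\pi)^d}\int_{\mathbb R}\frac{i|r|^{d-1}}r\,\psi_j(r)\,s_Q(rk_j\omega)\,e^{irz}\,dr.$$
By Lemma 15, $\|g_\omega\|_\infty+\|g_\omega''\|_{L^1}\le Cp_j\Pi_Q(k_j\omega_Q)$. Moreover,
$$g_\omega(k_j\,\omega\cdot x)=k_j\int\rho(\omega\cdot x-z/k_j)\,g_\omega''(z)\,dz.$$
The map $\omega\mapsto k_j\omega_Q$ is at most two-to-one and has Jacobian $k_j^{d-1}|\omega\cdot\nu_Q|$. By (19), $U_j$ is therefore a superposition of mass at most $Ck_jp_j\log^{d-1}\Lambda_j$, and $\|U_j\|_\infty\le C\log^{d-1}\Lambda_j$. The masses add up to at most
$$\frac C\varepsilon\sum_j2^{-|j|}\log^{d-1}\Lambda_j\le\frac C\varepsilon\log^{d-1}\frac1\tau.$$

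We turn to the error. Where $\hat v_{Q,j}\ne\hat U_{Q,j}$, we have $k_j/2\le|\xi|\le2k_j$ and $|\xi_Q|>\Lambda_j/2$. Plancherel's theorem and (19) give $\|e_j\|_{L^2}^2\le Cp_j^2/(k_j\Lambda_j)$. Together with $\|\nabla e_j\|_{L^2}\le2k_j\|e_j\|_{L^2}$ and $\|e_j\|_\infty\le C\log^{d-1}\Lambda_j$, this yields
$$\varepsilon\|\nabla e_j\|_{L^2}^2+\varepsilon^{-1}\|e_j\|_{L^2}^2+\varepsilon^{-1}\|e_j\|_{L^4}^4\le C\tau^22^{-|j|}\log^{2d-2}\Lambda_j\le C\tau\,2^{-|j|/2}.$$
The triangle inequality in each norm gives the required estimate for $e=\sum_je_j$.

Finally, $U=\sum_jU_j$ converges in $L^2$, while $\sum_j(U_j-U_j(0))$ converges locally uniformly because the masses are summable. The two limits differ by a constant, so $U$ is a superposition of the stated mass. $\square$
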